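# Two-Sided Convergence Bounds for Polynomial Filters with Hermite Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtered conjugate residual algorithms approximate a low-pass base filter by polynomials. In the standard construction the base filter passes from 1 to 0 along a Hermite polynomial, the bridge, which has smoothness orders $m_0,m_1$. Saad bounded the best uniform error of degree $n$ by a multiple of $1/n$, and observed an exponential behavior that the bound does not explain. This paper bounds the error from both sides by one quantity $\Lambda_n$, the height of a mountain pass of an explicit function, which is located at a root of a quartic. The error is at most $C\Lambda_n$ and at least $c\Lambda_n/\min\{m_0+m_1+2,\log(3/\Lambda_n)\}^6$. The constants are absolute, and the bounds hold for all degrees, smoothness orders, and bridge intervals. For narrow bridges with $m_0=m_1$, the result gives a Gaussian phase of convergence followed by an algebraic one. For a centered bridge covering at most a fraction $1/\sqrt2$ of the interval, the best choice of $m_0,m_1$ achieves exactly half of the exponential rate of the best continuous bridge.

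**Key words.** polynomial filtering, conjugate residual, best uniform approximation, Hermite interpolation, lower bounds

**AMS subject classifications.** 41A10, 41A25, 65F10, 65F60

## 1. Introduction

Many computations with a large symmetric matrix $A$ begin by suppressing part of its spectrum. Examples are the computation of invariant subspaces, regularization, and information retrieval. When only matrix-vector products are available, a filter function $\phi$ is replaced by a polynomial, and the cost is governed by the degree needed to approximate $\phi$.

Saad [14] gave conjugate residual (CR) algorithms for this purpose, following [7]; see [4, 8] for later developments. The spectrum lies in $[0,\beta]$. The base filter $\phi$ equals 1 on $[0,\tau_0]$, equals 0 on $[\tau_1,\beta]$, and is a Hermite interpolant with smoothness orders $m_0,m_1$ in between. Let $E_n(\phi)$ be the error of best uniform approximation on $[0,\beta]$ from $\mathcal P_n$, the polynomials of degree at most $n$. The convergence result of [14, Proposition 2.6] is

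$$E_n(\phi)\le \frac{\beta\,\eta'_{\max}}{(n+1)(\tau_1-\tau_0)},\tag{1}$$

where $\eta'_{\max}$ is the maximal slope of the normalized bridge. One of the experiments in [14] converges in an apparently exponential manner, which (1) does not predict.

Better upper bounds follow from the higher-order Jackson theorems [5] and from estimates of Chebyshev coefficients [12, 17]. They have order $n^{-\min(m_0,m_1)-1}$, with constants that involve high derivatives of $\phi$. Bernstein's limit theorem [2] describes such singularities as $n\to\infty$, and [15] treats pointwise approximation of piecewise analytic functions. In both cases the function is fixed, whereas in filtering the degree, the smoothness, and the width of the bridge are chosen together. Results that are sharp in several parameters are known for other targets, such as the exponential [1] and the sign function on two intervals [6]. Recent work on filters concerns error-function smoothing [13] and damped Chebyshev series [18]. We know of no lower bound for Hermite filters that is uniform in the parameters.

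Theorem 2.4 replaces (1) by upper and lower bounds that hold for all values of the parameters. They determine $E_n(\phi)$ up to a constant factor when $m_0+m_1$ is bounded. In general they determine $\log E_n(\phi)$ up to an additive term of order $\log\log(3/E_n(\phi))$. Section 4 applies them to the CR iterates, to narrow bridges, and to the choice of $m_0,m_1$.

The upper bound combines the classical contour integral approach with Carleson's embedding theorem. The lower bound applies the differential equation of the bridge to the best approximation. This reverses the idea of the tau method of Lanczos [11]. The idea of letting the order of a filter grow with the degree is also not new; see [16].

## 2. Polynomial filtering

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. We use standard finiteness properties of semialgebraic sets [3].

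### 2.1. The base filter function

Let $0\le\tau_0<\tau_1\le\beta$, and let $m_0,m_1\ge0$ be integers. The substitution $x=2\lambda/\beta-1$ maps $[0,\beta]$ to $[-1,1]$ and $[\tau_0,\tau_1]$ to an interval $[a,b]$. The filter $\phi$ equals 1 on $[-1,a]$ and 0 on $[b,1]$. We call these two intervals the *plateaus*. On $[a,b]$ it equals the polynomial $\Theta$ of degree $m_0+m_1+1$ with $\Theta(a)=1$, $\Theta(b)=0$, whose first $m_0$ derivatives vanish at $a$ and whose first $m_1$ derivatives vanish at $b$. Set

$$p=m_0+1,\quad q=m_1+1,\quad N=p+q,\quad \delta=b-a,\quad x_*=\frac{qa+pb}{N},$$

$$W(x)=\Big(\frac{x-a}{x_*-a}\Big)^p\Big(\frac{b-x}{b-x_*}\Big)^q,\qquad Q(x)=(x-a)(b-x).$$

On $[a,b]$ the polynomial $W$ is unimodal, with maximum $W(x_*)=1$. The function $-\phi'$ is a beta density, and

$$\Theta'=-K\delta\,\frac WQ,\qquad \frac{W'}{W}=\frac{N(x_*-x)}{Q},\qquad K=\frac{p^pq^q\,(N-1)!}{N^N(p-1)!\,(q-1)!}\asymp\sqrt{\frac{pq}N},\tag{2}$$

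the last relation by Stirling's formula.

For complex $x$, let $\alpha_0=|x-a|/(x_*-a)$ and $\alpha_1=|x-b|/(b-x_*)$, so that $|W|=\alpha_0^p\alpha_1^q$. The set $Y=\{\alpha_0<\alpha_1\}$ is bounded by a circle or a line. Define $J=\Theta-1$ on $Y$ and $J=\Theta$ elsewhere. The following lemma is a complex form of Chernoff's bound.

**Lemma 2.1.** *We have $|J|\le|W|$ on $\mathbb C$, and $|W|\ge\max\{1,|x-a|/2\}$ on $\partial Y$. For $|x|\ge5$ we have $|J|\le C|W|/(\sqrt N\,|x|)$.*

*Proof.* The triangle inequality gives $p\alpha_0+q\alpha_1\ge N$, so $\max(\alpha_0,\alpha_1)\ge1$. On $\partial Y$ it follows that $|W|=\alpha_0^N\ge\alpha_0\ge\max\{1,|x-a|/2\}$.

With $s=(x-a)/\delta$, we have $1-\Theta=\sum_{j=p}^{N-1}\binom{N-1}{j}s^j(1-s)^{N-1-j}$. Hence, on $Y$,

$$|1-\Theta|\le\sum_{j=p}^{N-1}\binom{N-1}{j}\Big(\frac pN\Big)^j\Big(\frac qN\Big)^{N-1-j}\alpha_0^j\alpha_1^{N-1-j}\le\alpha_0^p\alpha_1^{q-1}\le|W|.$$

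The bound for $\Theta$ outside $Y$ is symmetric.

If $|x|\ge5$, then $|x-a|,|x-b|\ge2\delta$. At the point $a+s(x-a)$, $0\le s\le1$, we therefore have $|\Theta'|\le((1+s)/2)^{N-2}|\Theta'(x)|$. Integration gives $|\Theta(x)-1|\le 2K\delta|W(x)|/((N-1)|x-b|)$. Integration from $b$ gives the corresponding bound for $\Theta(x)$. Since $K\le C\sqrt N$, the last assertion follows. ∎

### 2.2. The pass level

Write $x=x(z)=(z+z^{-1})/2$ with $|z|\le1$. Then $g(x)=-\log|z|$ is the Green function of the complement of $[-1,1]$. Put

$$\nu=n+2,\qquad H(x)=|W(x)|\,e^{-\nu g(x)},\qquad Z=[-1,a]\cup[b,1]\cup\{\infty\}.$$

The function $H$ is continuous on the Riemann sphere, with values in $[0,\infty]$. The *pass level* is

$$\Lambda_n=\sup_\gamma\ \min_{x\in\gamma}H(x),\tag{3}$$

where $\gamma$ runs over all paths on the sphere from $x_*$ to $Z$. Clearly $\Lambda_n\le1$. It vanishes only when $[a,b]=[-1,1]$ and $n\ge N-1$, in which case $\phi\in\mathcal P_n$.

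Let $z_1,\dots,z_4$ be the points of the unit circle over $a,a,b,b$, taken in conjugate pairs, and let $(n_1,\dots,n_4)=(p,p,q,q)$. Then $H=|F|$, where

$$F(z)=z^\nu W(x(z))=F_0\,z^{\nu-N}\prod_{j=1}^4(1-\bar z_jz)^{n_j},\qquad \frac{zF'}F=\nu-\psi,\qquad \psi(z)=\sum_{j=1}^4\frac{n_j}2\,\frac{z_j+z}{z_j-z},\tag{4}$$

and $F_0$ is a constant. Note that $\operatorname{Re}\psi>0$ in the open disc and $\operatorname{Re}\psi=0$ on the circle. A path in (3) can be reflected into the closed upper half-plane, which is homeomorphic to a closed half-disc in $z$. Thus $\Lambda_n$ is also the corresponding max-min of $|F|$ over paths in the closed unit disc.

Although $F$ has high degree, its level curves are short. The reason is the fewnomial principle [10].

**Lemma 2.2.** *Let $R$ be a nonconstant rational function with at most five distinct finite zeros and poles in total, and let $t>0$. The part of $\{|R|=t\}$ in any disc of radius $s$ has length at most $Cs$.*

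*Proof.* On a line that avoids the zeros and poles, the derivative of $\log|R|$ is rational, with numerator of degree at most 9. So almost every line meets the level set in at most 10 points. Crofton's formula gives the result. ∎

The pass level can be found among a few explicit numbers.

**Proposition 2.3.** *If $\Lambda_n>0$, then $\Lambda_n=|F(z)|$ for some $z$ with $|z|<1$ and $\psi(z)=\nu$. In particular, $\Lambda_n=H(x)$ for a root $x$ of*

$$N^2(x-x_*)^2(x^2-1)=\nu^2Q(x)^2,$$

*where $\infty$ counts as a root if $\nu=N$.*

*Proof.* By compactness, a component of $\{|z|\le1,\ |F|\ge\Lambda_n\}$ joins a point over $x_*$ to a point over $Z$. This component is semialgebraic, so it contains an optimal path $\gamma$.

Apart from zeros, the critical points of $|F|$ restricted to the unit circle lie over $x_*$ and $\pm1$. They are strict local maxima on the closed disc, because $\operatorname{Re}(zF'/F)=\nu>0$ on the circle. Hence none of them belongs to $T=\gamma\cap\{|F|=\Lambda_n\}$.

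Suppose that $T$ contains no solution of $\psi=\nu$. Then $0\notin T$, since $0\in T$ would force $\nu=N=\psi(0)$. So there is a smooth vector field, supported near $T$ and tangent to the unit circle, along which $|F|$ increases strictly near $T$. Its flow for a short time keeps $\gamma$ admissible and raises its minimum, a contradiction. The quartic follows from (2), since $\psi=-\frac12(z-z^{-1})W'/W$. ∎

### 2.3. Convergence

We can now state the main result.

**Theorem 2.4.** *There are absolute constants $c,C>0$ such that, for all $0\le\tau_0<\tau_1\le\beta$ and all integers $m_0,m_1,n\ge0$,*

$$c\,\frac{\Lambda_n}{M_n^6}\ \le\ E_n(\phi)\ \le\ C\,\Lambda_n,\qquad M_n=\min\Big\{m_0+m_1+2,\ \log\frac3{\Lambda_n}\Big\}.\tag{5}$$

The same bounds hold for the high-pass filter $1-\phi$.

Some power of $M_n$ is necessary. Take $[a,b]=[-1,1]$, $p=1$, and $n=N-2$. Every path with a positive minimum ends at $\infty$, and $|F|\ge|F_0|$ on the imaginary diameter. Hence $\Lambda_n=|F_0|\le2^{-N}$ and $M_n\asymp N$. Since $\phi$ is a polynomial of degree $n+1$, its leading coefficient gives $E_n(\phi)=8K\Lambda_n/(N-1)\asymp\Lambda_n/M_n$. So the exponent 6 cannot be replaced by a number below 1. We do not claim that 6 is optimal.

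## 3. Proof of the convergence theorem

### 3.1. The upper bound

Assume that $E_n(\phi)>0$. By the alternation theorem, there is a finitely supported real measure $\sigma$ on $[-1,1]$, of total variation 1, that annihilates $\mathcal P_n$ and satisfies $\int\phi\,d\sigma=E_n(\phi)$.

*Choice of a contour.* Let $\mathcal E$ be the ellipse $\{g\le1/\nu\}$. Define $\tilde H=|W|$ on $\mathcal E$ and $\tilde H=eH$ outside $\mathcal E$. Then $\tilde H$ is continuous and $H\le\tilde H\le eH$.

Fix $t_1>\Lambda_n$ and choose $t\in(et_1,100t_1)$. If $\nu=N$, we require

$$t/e\notin\big[\,|F_0|/4,\ e|F_0|\,\big],\tag{6}$$

which is possible because $100/e>4e$. After finitely many more values of $t$ are excluded, $\{\tilde H=t\}$ consists of finitely many piecewise analytic Jordan curves, which miss the support of $\sigma$ and meet $\partial Y$ in finitely many points. It suffices to prove that $E_n(\phi)\le Ct$, and we may assume that $t<1$.

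Let $\Omega$ be the component of $\{\tilde H>t\}$ that contains $x_*$. Its closure lies in a component of $\{H>t_1\}$, so it misses $Z$. Thus $\Omega$ is bounded and symmetric about the real axis, and $\overline\Omega\cap[-1,1]=[a',b']$ with $a<a'<x_*<b'<b$.

The potential

$$V(x)=\int\log(x-\xi)\,d\sigma(\xi)=-2\sum_{k>n}\frac{z^k}k\int\cos(k\arccos\xi)\,d\sigma(\xi)\tag{7}$$

is single valued off $[-1,1]$. By Lemma 2.1, $|\phi-1|\le t$ on $[-1,a']$ and $|\phi|\le t$ on $[b',1]$. The residue theorem now gives

$$E_n(\phi)\le t+\Big|\sigma([-1,a'))+\frac1{2\pi i}\int_{\partial\Omega\cap Y}V'\,dx\Big|+\frac1{2\pi}\Big|\int_{\partial\Omega}JV'\,dx\Big|.\tag{8}$$

*The middle term of (8).* The set $\partial\Omega\cap Y$ crosses $[-1,1]$ only at $a'$, and it does so downward. Moreover,

$$V(a'+i0)-V(a'-i0)=2\pi i\,\sigma((a',1])=-2\pi i\,\sigma([-1,a')).$$

So the middle term is at most $C\sum|V(x)|$, summed over $x\in\partial\Omega\cap\partial Y$.

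At these points $|W|\ge1>t$. They therefore lie outside $\mathcal E$ and satisfy $H=t/e$. Their number is at most $C$. Indeed, along $\partial Y$ the derivative of $\log H$ is a semialgebraic function of bounded complexity, because $p,q,\nu$ enter it only as coefficients. So $H$ has a bounded number of intervals of monotonicity on $\partial Y$.

At each of these points, (7) and $1-|z|\ge c/\nu$ give $|V|\le C|z|^{n+1}$. Lemma 2.1 gives $|W|\ge c/|z|$, so $|V|\le CH\le Ct$. Hence the middle term is at most $Ct$.

*A localized kernel.* Let $\tilde\sigma$ give half of the mass of $\sigma$ at $\cos\theta$ to each of the points $e^{\pm i\theta}$. Then $\int\omega^k\,d\tilde\sigma(\omega)=0$ for $|k|\le n$. Consequently $V'(x)\,dx=2G(z)\,dz$, where

$$G(z)=\int\frac{d\tilde\sigma(\omega)}{z-\omega}=\int k(z,\omega)\,d\tilde\sigma(\omega),\qquad k(z,\omega)=\frac1{(n+1)(z-\omega)}\sum_{j=0}^n\Big(\frac z\omega\Big)^j.$$

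The two integrals agree because their kernels differ by a combination of $\omega^{-1},\dots,\omega^{-n}$. On the annulus $|\log|z||\le1/\nu$ we have

$$|k(z,\omega)|\le\frac C{\nu|z-\omega|^2}.\tag{9}$$

*The part of $\partial\Omega$ outside $\mathcal E$.* This part corresponds to a subset $\Gamma_1$ of $\{|F|=t/e\}$ in the disc $|z|<e^{-1/\nu}$. Write $G=z^nG_1$, with $G_1$ analytic in the unit disc. By (9), the integral of $|G_1|$ over the circle $|z|=e^{-1/\nu}$ is at most $C$.

We use Carleson's embedding theorem [9, Chapter II]: if a positive measure on the unit disc gives mass at most $C_0s$ to every disc of radius $s$, then the integral of $|f|$ against it is at most $CC_0\|f\|_{H^1}$. After rescaling, Lemma 2.2 yields $\int_{\Gamma_1}|G_1|\,|dz|\le C$. For $|z|\ge1/12$ we have $|Jz^n|\le|Wz^n|\le Ct$ on $\Gamma_1$. So this portion contributes at most $Ct$ to the last term of (8).

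For $|z|<1/12$ we have $|G_1|\le C$ and $|x|\ge5$. By Lemma 2.1, the contribution of this portion is at most

$$\frac{Ct}{\sqrt N}\int_{\Gamma_1}\frac{|dz|}{|z|}.$$

Each dyadic annulus contributes at most $C$ to the integral, by Lemma 2.2. In the disc $|z|\le1/(2N)$, the product in (4) has modulus between $1/4$ and $e$. Hence $\Gamma_1$ meets at most $C$ dyadic annuli in this disc if $\nu\ne N$, and it misses the disc if $\nu=N$, by (6). The integral is therefore at most $C\log N$, and the contribution is at most $Ct$.

*The part of $\partial\Omega$ inside $\mathcal E$.* Let $\Gamma_2$ be the full preimage of this part in the annulus $|\log|z||\le1/\nu$. The remaining integral equals $\int_{\Gamma_2}JG\,dz$. So it suffices to show, for each $\omega$ in the support of $\tilde\sigma$, that

$$\Big|\int_{\Gamma_2}J\,k(z,\omega)\,dz\Big|\le Ct.\tag{10}$$

Let $\xi=\operatorname{Re}\omega$. Let $B$ be the open disc with center $\xi$ and radius $\frac12\operatorname{dist}(\xi,\partial\mathcal E)$, and let $B'$ be its preimage. The identity

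$$|x(z)-\xi|=\frac{|z-\omega|\,|z-\bar\omega|}{2|z|}\tag{11}$$

shows that the radius of $B$ is at least $c\nu^{-1}(|\operatorname{Im}\omega|+\nu^{-1})$, and then that $B'$ contains the disc $|z-\omega|<c/\nu$. On $\Gamma_2$ we have $|J|\le|W|=t$. By (9) and Lemma 2.2, summed over dyadic distances from $\omega$, the set $\Gamma_2\setminus B'$ contributes at most $Ct$ to (10).

If $B$ misses $\Omega$, nothing more is needed. Otherwise,

$$B\cap\Omega=B\cap\{|W|>t\}.$$

To see this, note that $|W|$ increases with $|\operatorname{Im}x|$, and that $\log|W|$ is a concave function of $\operatorname{Re}x$ on the upper half of $\partial B$. So $\{|W|>t\}$ meets the closed upper half of $B$ in a connected set. The symmetry of $\Omega$ gives the claim.

Thus $\Gamma_2\cap B'$ and some arcs of $\partial B'$ bound the region $B'\cap\{|W|<t\}$. On its closure $J$ is analytic and $|J|\le t$, by Lemma 2.1. The residue at $\omega$, if there is one, has modulus at most $t$. The arcs contribute at most $Ct$, by (9) and Lemma 2.2 applied to $x(z)-\xi$. This proves (10).

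We have shown that $E_n(\phi)\le Ct$. Letting $t_1$ decrease to $\Lambda_n$ gives the upper bound in (5). ∎

### 3.2. The lower bound

Write $E=E_n(\phi)$, and let $P\in\mathcal P_n$ be the best approximation. We may assume that $\Lambda_n>0$ and $E\le1/8$. Then $n\ge1$ and $|P|\le9/8$ on $[-1,1]$. Put

$$t=c_0\Lambda_n,\qquad L=\log(1/t),\qquad M=\min(N,L).$$

The absolute constant $c_0\le1/e$ will be fixed at the end, and no other constant depends on it.

The quotient $P'/\Theta'$ should be near 1 on the bridge and near 0 on the plateaus. We show that it is almost constant along a path on which $H\ge t$, unless $E$ is large. The first step is to find a short path.

**Lemma 3.1.** *There are a point $\omega=e^{i\theta_c}$ with $x_c=\cos\theta_c\in(a,b)$, a radius $r\in(0,1/4]\cup\{2\}$ with $1\le\nu r\le CM$, and a path of length at most $Cr$ in*

$$\{|z|\le1,\ |z-\omega|\le r,\ |F|\ge t\}$$

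*from $\omega$ to a point $z'$ such that either* (i) *$x(z')\in Z$, or* (ii) *$r\le1/4$ and $|F(z')|\ge1/t$.*

*Proof.* Let $U=\{|z|\le1,\ |F|>t\}$. It contains a path $\gamma$ from a point over $x_*$ to a point over $Z$. Put $s=C_1M/\nu$ with $C_1=2\cdot65^4$. We first find a path without regard to its length. If $s>1/32$, take $r=2$ and the path $\gamma$. So assume that $s\le1/32$.

Let $X_0$ be the set of points of $U$ over $(a,b)$. Let $X_1$ be the set of points of $U$ that lie over $Z$ or satisfy $|F|\ge1/t$. Say that $z^0\in U$ is *linked* to a set if a path in $U\cap\{|z-z^0|<4s\}$ joins $z^0$ to that set. This is an open condition on $z^0\in U$. We claim that, after a modification of $\gamma$, every $z^0\in\gamma$ with $|z^0|\ge1-4s$ is linked to $X_0\cup X_1$.

Suppose first that $M=N$, so that $F(0)=0$. Put $\varepsilon=2N/\nu$, and note that $16\varepsilon<s$. At distance greater than $\varepsilon$ from all $z_j$ we have $|\psi|<\nu$, so $|F|$ increases radially outward there. Any path in $U$ can therefore be pushed radially into $U\cap\{|z|\ge1-s\}$. We do this to $\gamma$.

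For $z^0\in\gamma$, consider the component containing $z^0$ of $U\cap\{|\arg(z/z^0)|<s\}$. If it missed the unit circle, it would extend to a side of the sector, by the maximum principle. It would then contain a point whose argument differs from every $\arg z_j$ by more than $2\varepsilon$. The outward radial segment from that point lies in $U$ and reaches the circle, a contradiction. So the component contains a path from $z^0$ to the circle. Pushing this path outward proves the claim.

Suppose next that $M=L$. The function $\mathcal B=(\nu-\psi)/(\nu+\psi)$ is a Blaschke product of degree at most 4, and (4) gives $|F'/F|\ge\nu|\mathcal B|$. For each zero $w$ of $\mathcal B$,

$$\Big|\frac{z-w}{1-\bar wz}\Big|\ge\frac{|z-w|}{2(1-|z|)+|z-w|}.$$

Call $\varrho\in(0,4s)$ good if it differs from each $|w-z^0|$ by at least $s/4$. The good radii have measure at least $2s$. If $\varrho$ is good, $|z-z^0|=\varrho$, and $|z|<1$, then $1-|z|\le8s$, and so $|F'/F|\ge65^{-4}\nu$.

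Assume that $z^0$ is not linked to $X_0\cup X_1$. Then its component $U_0$ in $U\cap\{|z-z^0|<4s\}$ is open, and $|F|<1/t$ on $U_0$. The function

$$f(\varrho)=\max\{\log|F(z)|:\ z\in U_0,\ |z-z^0|\le\varrho\}$$

is nondecreasing, with values in $(-L,L)$. The maximum is attained on the circle $|z-z^0|=\varrho$. Moving from a maximizer along the gradient shows that $f'(\varrho)\ge65^{-4}\nu$ for almost every good $\varrho$. Hence $2L\ge2s\nu\,65^{-4}=4L$, which is false. The claim is proved.

Now take the supremum of the parameter values at which $\gamma$ is linked to $X_0$. The corresponding point has modulus at least $1-4s$. Either it is the end of $\gamma$, or, by openness, it is not linked to $X_0$. In both cases it is linked to $X_1$. By openness again, some point of $\gamma$ is linked to both sets. This gives a path with the required ends, with $r=8s$.

It remains to shorten the path. Let $S$ be the component of the set displayed in the lemma that contains $\omega$ and $z'$. By Lemma 2.2, $\partial S$ has length at most $Cr$. Since $S$ is connected, each component of its complement has a connected boundary. Follow the segment from $\omega$ to $z'$, and go around each such component along its boundary. After loops are erased, the path has length at most $Cr$. ∎

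With $\omega$ and $r$ as in the lemma, define

$$s_c=|\sin\theta_c|+r,\qquad\Delta=rs_c,\qquad d_a=x_c-a,\qquad d_b=b-x_c,$$

$$\mathcal A=\frac{(d_a+\Delta)(d_b+\Delta)}\Delta+N\big(|x_c-x_*|+\Delta\big).$$

We will use twice the following elementary fact. If an interval in $[0,\pi]$ has length at least $\varepsilon$ and contains $\theta$, then its image under the cosine has length at least $c\varepsilon(\sin\theta+\varepsilon)$.

**Lemma 3.2.** *We have $\mathcal A\le CM^2K\delta$.*

*Proof.* Let $\eta=\delta\sqrt{pq/N^3}$. Then $K\delta\asymp N\eta$ and $\delta\le\sqrt2N\eta$.

We first show that $|x_c-x_*|\le CM\eta$. This is clear if $M=N$. Otherwise, write $v=|x-x_*|$ for $x\in(a,b)$. Since $Q(x_*)=N\eta^2$, we have $Q(x)\le N\eta(\eta+\sqrt2v)$. By (2), $|W'/W|\ge1/(3\eta)$ for $v\ge\eta$. As $W(x_c)\ge t$, it follows that $|x_c-x_*|\le(1+3L)\eta$.

Next, the density $-\phi'$ has mean $x_*$ and variance at most $\eta^2$. So $\phi$ drops by at least $3/4$ on $[x_*-2\eta,x_*+2\eta]\cap[-1,1]$, and $P$ drops by at least $1/2$ there. By Bernstein's inequality, the corresponding interval in $\theta=\arccos x$ has length at least $c/\nu$. With $\theta_*=\arccos x_*$, this gives $\eta\ge c\nu^{-1}(\sin\theta_*+\nu^{-1})$. Since $\sin^2\theta_c\le\sin^2\theta_*+2|x_c-x_*|$, we obtain

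$$\Delta\le r\sin\theta_*+|x_c-x_*|+2r^2\le CM^2\eta.$$

The first term of $\mathcal A$ equals $d_ad_b/\Delta+\delta+\Delta$, so only $d_ad_b/\Delta$ remains to be bounded. It is at most $4\delta$ if $\min(d_a,d_b)\le4\Delta$. In the opposite case $r\le1/4$, and by (11) the image of the path lies in the disc $|x-x_c|\le2\Delta$. This disc misses $Z$, so case (ii) of Lemma 3.1 holds. Thus $|W|\ge e$ somewhere in the disc, while $W(x_c)\le1$. By (2), $|W'/W|\le CM^2N\eta/(d_ad_b)$ in the disc. Hence $1\le C\Delta M^2N\eta/(d_ad_b)$, as required. ∎

By (2), the filter is annihilated on each of its pieces by the operator

$$D=Q\frac{d^2}{dx^2}-\ell\frac d{dx},\qquad \ell=N(x_*-x)-Q'.$$

The polynomial $DP$ has degree at most $n$. The next lemma shows that it is small.

**Lemma 3.3.** *For $|z|\le1$ and $|z-\omega|\le2r$,*

$$|z^n(z^2-1)(DP)(x(z))|\le C\nu(\nu r)^3\mathcal AE.$$

*Proof.* In the variable $\theta$, with $x=\cos\theta$,

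$$\tilde D=\sin^3\theta\;D=a_2\partial_\theta^2+a_1\partial_\theta,\qquad a_2=Q\sin\theta,\qquad a_1=\ell\sin^2\theta-Q\cos\theta.$$

The derivative of $\phi(\cos\theta)$ can jump only where $a_2=0$. So $\tilde D\phi=0$ as a distribution on the circle. Therefore $S=\tilde DP$, a trigonometric polynomial of degree at most $n+3$, equals $\tilde D(P-\phi)$.

Let $\chi(z)=1+|z-\omega|/r$. At $z=e^{i\theta}$ we have $|\sin\theta|\le s_c\chi$, and (11) gives $|\cos\theta-x_c|\le\Delta\chi^2$. For $0\le j\le2$, the $j$th derivatives of

$$\cos\theta-a,\qquad b-\cos\theta,\qquad\sin\theta,\qquad\cos\theta,\qquad\ell(\cos\theta)$$

are bounded by $Cr^{-j}$ times $(d_a+\Delta)\chi^2$, $(d_b+\Delta)\chi^2$, $s_c\chi$, $1$, and $\mathcal A\chi^2$, respectively. Since $\Delta\le s_c^2$, the product rule gives

$$|a_2^{(j)}|\le Cr^{1-j}s_c^2\mathcal A\chi^5,\qquad|a_1^{(j)}|\le Cr^{-j}s_c^2\mathcal A\chi^5.$$

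Fix a smooth cutoff that equals 1 on $[-1,1]$ and is supported in $[-2,2]$. Let $\mathcal K$ be the kernel whose Fourier coefficients are its values at the points $k/(n+3)$. Then $S=\mathcal K*S$, and

$$|\mathcal K^{(j)}(\theta)|\le C\nu^{j+1}(1+\nu|\theta|)^{-7}\qquad(|\theta|\le\pi,\ j\le2).$$

Because $\nu r\ge1$, we also have $\chi(e^{i\theta'})\le\chi(e^{i\theta})(1+\nu|\theta-\theta'|)$. Integrating by parts in $\mathcal K*\tilde D(P-\phi)$, we find that $|S|\le Cr\nu^2s_c^2\mathcal AE\chi^5$ on the circle.

On the closed disc, $r\chi\asymp|1+r-\bar\omega z|$. The maximum principle, applied after division by $(1+r-\bar\omega z)^5$, gives

$$|z^n(z^2-1)^3(DP)(x(z))|\le Cr\nu^2s_c^2\mathcal AE\,\chi(z)^5\tag{12}$$

for $|z|\le1$. The symmetry $z\mapsto1/\bar z$ extends (12) to $|z|\le1+1/\nu$.

Consider the points of this larger disc with $|z-\omega|\le4r$ and $|z\pm1|\ge1/\nu$. There $\chi\le5$ and $s_c\le C(|z^2-1|+r)\le C\nu r|z^2-1|$. Dividing (12) by $|z^2-1|^2$ gives the asserted bound at these points. The maximum principle on the discs $|z\pm1|\le1/\nu$ gives it at the remaining points of the statement. ∎

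*Proof of the lower bound in* (5). Let $u=P'/\Theta'=-QP'/(K\delta W)$. By (2), $du/dx=-DP/(K\delta W)$. Since $dx/dz=(z^2-1)/(2z^2)$, Lemmas 3.2 and 3.3 give

$$\Big|\frac{du}{dz}\Big|=\frac{|z^n(z^2-1)DP|}{2K\delta|F|}\le\frac{C\nu M^5E}{|F|}\qquad(|z|\le1,\ |z-\omega|\le2r).\tag{13}$$

Integration along the path of Lemma 3.1 yields

$$|u(x(z'))-u(x_c)|\le CM^6E/t.\tag{14}$$

It remains to evaluate $u$ at the two ends.

Let $x'\in[-1,1]$ be either $x_c$, or $x(z')$ if that point is on a plateau. On the piece that contains $x'$ we have $\phi'=u_0\Theta'$, with $u_0=1$ on the bridge and $u_0=0$ on a plateau. Move from $x'$ within this piece toward $a$ or $b$. Stop as soon as $|W|$ has fallen to $t/2$ or $\arccos x$ has changed by $r$. On the resulting interval $I$ we have $|x-x_c|\le9\Delta$. Hence $|Q|\le C\Delta\mathcal A$ and $N|x-x_*|\le C\mathcal A$ on $I$.

If we stop for the first reason, we use $|\Theta'|\ge cK\delta|W'|/\mathcal A$, which follows from (2). If we stop for the second, we use $|I|\ge c\Delta$ and $|\Theta'|\ge cK\delta t/(\Delta\mathcal A)$. In both cases,

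$$\int_I|\Theta'|\,dx\ge cK\delta t/\mathcal A\ge ct/M^2.$$

On $I$ the function $\Theta'$ has constant sign, and $(P-\phi)'=(u-u_0)\Theta'$. So $|u-u_0|\le CM^2E/t$ at some point of $I$. Integrating (13) over the arc above $I$, we get

$$|u(x')-u_0|\le CM^6E/t.\tag{15}$$

If $z'=0$, then $F(0)\ne0$, so $N\ge n+2>\deg(QP')$ and $u(\infty)=0$.

Finally, consider case (ii) of Lemma 3.1. The inequalities of Bernstein and Markov, with the maximum principle, give $|(z^2-1)z^{n-1}P'(x(z))|\le C\nu$ and $|z^{n-1}P'(x(z))|\le C\nu^2$ on the closed disc. At $z=z'$ we have $s_c\le C(|z^2-1|+r)$, so $\Delta|z^{n-1}P'|\le C(\nu r)^2$. Also $|Q|\le C\Delta\mathcal A$ and $|z^{n-1}W|\ge|F|\ge1/t$ at this point. Therefore $|u(x(z'))|\le CM^4t$.

In every case, these estimates combine with (14) and (15) to give

$$1\le C_2M^6(E/t+t)$$

with an absolute constant $C_2$. Choose $c_0$ so that $C_2\,t\log^6(1/t)\le1/2$ for all $t\le c_0$. Then $E\ge t/(2C_2M^6)$. Since $t=c_0\Lambda_n$ and $M\le CM_n$, the theorem is proved. ∎

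## 4. Applications and extensions

### 4.1. The filtered CR iterates

In [14] the interval $[0,\beta]$ is split into subintervals. The norm $\|\cdot\|_w$ uses the Chebyshev weight of each subinterval, multiplied by a constant $\mu_i>0$. In exact arithmetic, $n$ steps of the filtered CR algorithm produce the polynomial $\rho_n$ that minimizes $\|\phi-\rho\|_w$ among all $\rho\in\mathcal P_n$ with $\rho(0)=1$ [14, Proposition 2.2]. In this subsection the variable is $\lambda$.

**Corollary 4.1.** *Let $\mu=\sum_i\mu_i/\min_i\mu_i$. Then*

$$c\,\frac{\Lambda_n}{M_n^6}\le\sup_A\|\phi(A)-\rho_n(A)\|_2\le C\sqrt{(n+1)\mu}\;\Lambda_n,$$

*where $A$ runs over the symmetric matrices with spectrum in $[0,\beta]$.*

*Proof.* The supremum equals $\|\phi-\rho_n\|_\infty\ge E_n(\phi)$, which gives the lower bound. Let $P$ be the best approximation and put $P_1=P+1-P(0)$, so that $\|\phi-P_1\|_\infty\le2E_n(\phi)$. The difference $\rho_n-P_1$ is an orthogonal projection of $\phi-P_1$. Hence $\|\rho_n-P_1\|_w\le2E_n(\phi)(\pi\sum\mu_i)^{1/2}$. Expansion in the Chebyshev basis of the $i$th subinterval shows that every $f\in\mathcal P_n$ satisfies $|f|\le((2n+1)/(\pi\mu_i))^{1/2}\|f\|_w$ there. Now apply Theorem 2.4. ∎

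### 4.2. Narrow bridges

Let $\tau=(\tau_0+\tau_1)/2$, and define

$$h=\frac{\tau_1-\tau_0}\beta,\qquad\epsilon=\frac{\tau_1-\tau_0}{2\min(\tau,\beta-\tau)},\qquad\kappa=\frac{(n+2)(\tau_1-\tau_0)}{2\sqrt{\tau(\beta-\tau)}}.$$

Write $x=(a+b)/2+hy$. In the upper half-plane, the derivative of $g$ with respect to $\operatorname{Im}x$ is $\operatorname{Re}(1-x^2)^{-1/2}$. So there is an absolute constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,

$$\nu g(x)=(1+O(\epsilon))\,\kappa\,|\operatorname{Im}y|\qquad(|y|\le3).\tag{16}$$

All constants implied by $O(\cdot)$ are absolute. Define

$$\mathcal I(k)=\begin{cases}1-\sqrt{1-k^2}+\log\dfrac{1+\sqrt{1-k^2}}2,&0\le k\le1,\\[2mm]1+\log(k/2),&k\ge1.\end{cases}$$

**Proposition 4.2.** *Let $m_0=m_1=p-1$ and $\epsilon\le\epsilon_0$, and put $T=p\,\mathcal I(\kappa/p)$. Then $\log(1/\Lambda_n)=(1+O(\epsilon))T$, and*

$$\log\frac1{E_n(\phi)}=(1+O(\epsilon))\,T+O(\log(2+T)).$$

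*Proof.* Here $W=(1-y^2)^p$. By (16), on $|y|\le3$ the function $H^{1/p}$ lies between two functions of the form $f_k(y)=|1-y^2|e^{-k|\operatorname{Im}y|}$, with $k=(1+O(\epsilon))\kappa/p$. For $k\le1$ let $s_1=k/(1+\sqrt{1-k^2})$. This is the minimizer of $(1+s^2)e^{-ks}$ on $[0,1]$, and the minimum is $e^{-\mathcal I(k)}$. For $k\ge1$ let $s_1=1$.

On the circular arc from $-1$ through $is_1$ to $1$, we have $|1-y^2|=(s_1+s_1^{-1})\operatorname{Im}y$. Maximizing over $0\le\operatorname{Im}y\le s_1$ gives $f_k\le e^{-\mathcal I(k)}$ on this arc. Every path in (3) meets the arc or its reflection.

Conversely, let $s_2=\min(1,1/k)$, and take the polygonal path through $0$, $is_2$, $2+is_2$, $2$. It ends on a plateau. On its three segments we use, respectively, $|1-y^2|=1+|y|^2$, $|1-y^2|\ge2\operatorname{Im}y$, and $|1-y^2|\ge3$. These give $f_k\ge e^{-\mathcal I(k)}$ along the whole path.

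Since $k\mathcal I'(k)\le4\mathcal I(k)$, the first assertion follows. The second follows from Theorem 2.4. ∎

For $\kappa\ll p$ we have $T\approx\kappa^2/(4p)$, so the error decays like a Gaussian in $n$. For $\kappa\ge p$ we have $e^{-T}=(2p/(e\kappa))^p$, so the decay is algebraic.

The two runs of [14, section 4.1] have $\beta=8$, $\tau=2$, $p=11$, and bridge widths 0.2 and 0.4. At $n=200$ they give $\kappa/p\approx0.53$ and $1.06$, and $T\approx0.8$ and $4.0$. Both runs therefore lie almost entirely in the first phase. This is consistent with the exponential appearance and the sensitivity to the width reported there. The comparison is only qualitative, since our constants are not explicit.

### 4.3. Selecting the smoothness

Because (5) is uniform, it can be optimized over $m_0,m_1$. Let $E_n^*$ be the infimum of $E_n(\phi)$ over all $m_0,m_1\ge0$, for fixed $\tau_0,\tau_1,\beta$.

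**Theorem 4.3.** (a) *Let $\tau_0+\tau_1=\beta$ and $h\le1/\sqrt2$, and put $\vartheta=((1-h)/(1+h))^{1/4}$. Then, for all $n\ge0$,*

$$c\,(1+nh)^{-6}\,\vartheta^n\le E_n^*\le C\,\vartheta^n.$$

*The upper bound is achieved by $m_0=m_1=\max\{0,\lfloor(n+2)h/2\rfloor-1\}$.*

(b) *For a bridge in any position with $\epsilon\le\epsilon_0$,*

$$\log(1/E_n^*)=(1+O(\epsilon))\,\kappa/2+O(\log(2+\kappa)).$$

*The same estimate holds for $E_n(\phi)$ with $m_0=m_1=\max\{0,\lfloor\kappa/2\rfloor-1\}$.*

*Proof.* We first bound $\Lambda_n$ from below for arbitrary $p,q$. By symmetry assume that $p\le q$. Let $x^\dagger<a$ be the real point with $|W(x^\dagger)|=1$, and let $a-x^\dagger\le\varrho\le x_*-a$. Along the upper semicircle $|x-a|=\varrho$, the function $|W|$ increases strictly from a value at most 1 to a value at least 1. The points where $|W|=1$ form a path from $x_*$ to $x^\dagger$.

On this path $\alpha_0\le1\le\alpha_1$, so $(\alpha_0\alpha_1)^p\le|W|=1$. Thus $|Q|\le pq\delta^2/N^2\le h^2$. The path therefore lies in the set $\mathcal Q=\{|1-y^2|\le1\}$, which does not depend on $p,q$. Under either hypothesis the real points of $\mathcal Q$ belong to $[-1,1]$, so $x^\dagger\in Z$. Hence

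$$\Lambda_n\ge\exp\big(-\nu\max_{\mathcal Q}g\big).\tag{17}$$

In case (b), $|\operatorname{Im}y|\le1/2$ on $\mathcal Q$. By (16) and (17), $\log(1/\Lambda_n)\le(1+O(\epsilon))\kappa/2$ for all $p,q$. If $\kappa\ge2$ and $p=q=\lfloor\kappa/2\rfloor$, then $p\,\mathcal I(\kappa/p)\ge p\,\mathcal I(2)=p\ge\kappa/2-1$. Theorem 2.4 and Proposition 4.2 now give (b). For $\kappa<2$ the bound $E_n(\phi)\le1/2$ suffices in place of the last step.

In case (a), write $h=\sin\alpha$ with $0<\alpha\le\pi/4$. On $\mathcal Q$ we have $\operatorname{Re}x^2\ge|x|^4/(2h^2)$. By the Cauchy–Schwarz inequality,

$$\cosh2g=|x|^2+|x^2-1|\le|x|^2+\sqrt{1-|x|^4\cot^2\alpha}\le1/\cos\alpha.$$

This says that $e^{-g}\ge\vartheta$. So $\Lambda_n\ge\vartheta^\nu$ by (17), and Theorem 2.4 gives the lower bound in (a).

For the upper bound, let $p=q$, $k=\nu/N$, and $\zeta=-z^2$. Then

$$|F|^{1/p}=\frac{|\zeta|^{k-1}\,|\zeta^2-2\zeta\cos2\alpha+1|}{4h^2},$$

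and the equation $\psi=\nu$ becomes $(k+1)\zeta^2-2k\zeta\cos2\alpha+k-1=0$. If $k\sin2\alpha>1$, its two roots are complex conjugates. At both of them,

$$|\zeta|^2=\frac{k-1}{k+1},\qquad|\zeta^2-2\zeta\cos2\alpha+1|=\frac{|1-\zeta^2|}k=\frac{2\sin2\alpha}{k+1}.$$

Proposition 2.3 then gives the exact value

$$\Lambda_n=\Big(\frac{\cot^2\alpha}{k^2-1}\Big)^{p/2}\Big(\frac{k-1}{k+1}\Big)^{\nu/4}.\tag{18}$$

Regard the right side as a function of the real variable $p$, with $k=\nu/(2p)$. At $p_0=\nu h/2$ it equals $\vartheta^\nu$. Its logarithmic derivative is $\frac12\log(\cot^2\alpha/(k^2-1))$.

If $p_0\ge1$ and $\lfloor p_0\rfloor\le p\le p_0$, then $1/h\le k\le2/h$. In this range $k\sin2\alpha>1$, and the logarithmic derivative lies in $[-1,0]$. So $\Lambda_n\le e\vartheta^\nu$ for $p=\lfloor p_0\rfloor$. If $p_0<1$, then $\vartheta^n\ge c$ and the bound is trivial. ∎

Part (a) can be compared with the best that any bridge can do. Eremenko and Yuditskii [6, Theorem 1] consider the best uniform error $L_j$ of approximation to $\operatorname{sgn}x$ on $[-1,-h]\cup[h,1]$ by polynomials of degree at most $2j+1$. They prove that

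$$\lim_{j\to\infty}\sqrt j\,\Big(\frac{1+h}{1-h}\Big)^jL_j=\frac{1-h}{\sqrt{\pi h}}.$$

So, for fixed $h$, the least error in approximating the values 1 and 0 on the plateaus is $\vartheta^{2n+o(n)}$. This is a lower bound for $E_n(\phi)$ with any continuous bridge. It is attained when the bridge is the optimal polynomial plus a linear correction that matches the two end values. Under the hypotheses of (a), the best Hermite bridges thus achieve exactly half of the optimal exponent.

## 5. Conclusion

The best uniform error for a low-pass Hermite filter is governed, in all parameter ranges, by the pass level (3). The bounds account for both a Gaussian and an algebraic phase of convergence. For narrow bridges, and for centered bridges with $h\le1/\sqrt2$, they also identify a smoothness order that achieves the best exponent in the Hermite family, and this order grows linearly with the degree.

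Some questions remain. The absolute constants have not been computed, and the best exponent of $M_n$ in (5) is known only to lie between 1 and 6. We have not determined whether the factor $\sqrt{n+1}$ in Corollary 4.1 can be removed. For middle-pass filters the upper bound applies to each of the two bridges and the bounds can be added, but a matching lower bound is not proved here.
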